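\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}

\title{Asymptotically Optimal Coarse Spaces for Two-level Methods:\\
the Self-adjoint Case and Bounds Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-level iteration combines a smoother with a Galerkin correction on a
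coarse space. A standard coarse space is spanned by the slowest eigenvectors
of the smoother. By perturbing a one-dimensional coarse space, Ciaramella and
Vanzan showed that this choice need not minimize the spectral radius of the
iteration. They asked which coarse space of a given dimension does.

We answer this question when the system operator is self-adjoint and the
smoother is compact and self-adjoint for the form defined by that operator.
The answer covers every coarse dimension and number of smoothing steps, and
needs neither definiteness nor diagonalizability. For nonsymmetric problems,
suppose that the slow eigenvalues are real and semisimple, and that the system
operator either shares the slow eigenvectors, with real eigenvalues, or is
positive on their span. Then the optimum of the orthogonal case can be reached
whatever the angles between the eigenvectors. In particular, for the
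two-subdomain substructured Schwarz method, with a symmetric positive definite
matrix and an odd number of smoothing steps, $m$ coarse functions reach the
convergence factor of $2m$ eigenfunctions. Finally, for real nonsymmetric
problems it is NP-hard to decide whether the optimal factor is zero, even for
one coarse function.
\end{abstract}

\section{Introduction}
Let $Au=f$ be a well-posed linear problem, and let $G$ be the iteration
operator of a one-level method for it. A two-level method complements $G$ by a
correction on a coarse space $V_c$. If the prolongation $P$ has range $V_c$
and the restriction is $R=P^*$, the error is propagated by
\begin{equation}\label{eq:T}
T=G^{n_2}\bigl(I-P(RAP)^{-1}RA\bigr)G^{n_1},
\end{equation}
where $n_1$ and $n_2$ count the pre- and post-smoothing steps. Order the
eigenpairs $(\lambda_j,\psi_j)$ of $G$ by decreasing $|\lambda_j|$. The
\emph{spectral coarse space} $\spa\{\psi_1,\dots,\psi_m\}$ gives
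$\rho(T)=|\lambda_{m+1}|^{n_1+n_2}$. Our subject is the smallest value of
$\rho(T)$ that $m$ coarse functions can give.

Earlier work on optimal coarse spaces falls into two groups. The first
minimizes a norm of $T$. For positive definite $A$, the energy norm is
minimized by eigenvectors of the symmetrized smoother \cite{BCKFH,XZ}.
Extensions to nonsymmetric and indefinite problems, in suitably adapted norms,
are given in \cite{KSW,NR}. The second group studies $\rho(T)$ itself. For
positive definite $A$, Garc\'ia Ramos and Nabben \cite{GN} prove that the
spectral coarse space is optimal if the smoother is $A$-self-adjoint with
nonnegative spectrum. If both signs occur, they obtain only an upper bound
\cite[Theorem 2.5]{GN}. Ali et al.\ \cite{Ali} treat nonsymmetric and
indefinite problems, but minimize only over transfer operators spanned by
eigenvectors.

The closest result is the theorem ``Perturbation of $V_c$'' of Ciaramella and
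Vanzan \cite[Section 4.2]{CV}; see also \cite[Theorem 1]{CV2}. It concerns one
smoothing step and the spaces $\spa\{\psi_1+\eps\psi_2\}$. The eigenvalues
$\lambda_1,\lambda_2$ are real, $|\lambda_2|>|\lambda_3|$, and
$\psi_1,\psi_2$ are also eigenvectors of $A$, with eigenvalues of equal sign.
If $\lambda_1\lambda_2<0$, some $\eps$ gives $\rho(T)=|\lambda_3|$. If
$\lambda_1,\lambda_2$ are distinct and of equal sign, some $\eps$ improves on
$|\lambda_2|$ exactly when $\langle\psi_1,\psi_2\rangle\ne0$. The minimization
over all coarse spaces of dimension $m$ is posed in \cite{CV,CV2} and explored
there numerically.

We replace this one-parameter analysis by results on all coarse spaces. If
$A=A^*$ and $AG=G^*A$, with $G$ compact, Theorem~\ref{thm:main} gives the exact
optimum. The least dimension that reaches a prescribed factor is the larger of
two integers: a geometric multiplicity, and the oscillation of the inertia of
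a Hermitian pencil. For definite $A$, one coarse function can remove one
positive and one negative eigenvalue. For indefinite $A$, it can remove
arbitrarily many.

Substructured Schwarz operators are in general not self-adjoint. Suppose that
the slow eigenvalues are real and semisimple, and that $A$ either shares the
slow eigenvectors, with real eigenvalues, or is positive on their span.
Theorem~\ref{thm:nonorth} shows that orthogonal eigenvectors are then the
\emph{worst} case. Theorem~\ref{thm:pert} shows, for every $m$, that a
non-orthogonality condition yields a strict improvement when the critical
eigenvalues are simple. An efficiently computable formula for the nonsymmetric
optimum cannot be expected, since for real coarse functions the problem is
NP-hard already for $m=1$ (Theorem~\ref{thm:hard}).

Several ingredients are classical. For positive definite matrices,
Theorem~\ref{thm:main} can be deduced from Cauchy interlacing and its converse
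by Fan and Pall \cite{FP}. Pairing eigenvectors from the two ends of the
spectrum is also used for higher-rank numerical ranges \cite{CKZ}. For
indefinite problems we rely on the canonical form of \cite{GLR}. A count of the
same shape as ours, the maximum of a nullity and a signature oscillation, was
found in knot theory by Borodzik and Friedl \cite{BF}. For non-orthogonal
eigenvectors we use the scaling argument of Marshall and Olkin \cite{MO}.
Moving eigenvalues to zero is the idea of deadbeat control, and the related
problem of output feedback stabilization is NP-hard \cite{ACNT}. Our reduction
does not use that result.

Section~\ref{sec:schwarz} recalls the substructured Schwarz method, and
Section~\ref{sec:two} sets up the optimization problem. The convergence
analysis is in Section~\ref{sec:conv}, and the complexity result in
Section~\ref{sec:hard}. Section~\ref{sec:model} treats model problems, and
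Section~\ref{sec:concl} concludes.

\section{Substructured Schwarz methods}\label{sec:schwarz}
The parallel Schwarz method can be written as an iteration
$v^n=Gv^{n-1}+b$ for the interface values alone. Its limit solves $Av=b$ with
$A=I-G$; see \cite[Section 2]{CV} for general decompositions. We describe the
discrete two-subdomain case.

Let $K$ be a real symmetric positive definite matrix with index set
$\Omega=\Omega_1\cup\Omega_2$. Let $\mathcal S_2$ be the set of indices outside
$\Omega_1$ that $K$ couples to $\Omega_1$, and define $\mathcal S_1$ by
exchanging the subdomains. Thus $\mathcal S_j\subset\Omega_j$ and
$\mathcal S_1\cap\mathcal S_2=\emptyset$. The operator $G_1$ solves the
homogeneous problem in $\Omega_1$ with given data on $\mathcal S_2$ and
restricts the solution to $\mathcal S_1$. With $G_2$ defined likewise,
\begin{equation}\label{eq:G}
G=\begin{bmatrix}0&G_1\\G_2&0\end{bmatrix}
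\quad\text{on }\R^{\mathcal S_1}\times\R^{\mathcal S_2}.
\end{equation}
Let $\mathcal E_jv_j\in\R^\Omega$ be the vector that equals $v_j$ on
$\mathcal S_j$ and satisfies $K\mathcal E_jv_j=0$ outside $\mathcal S_j$. The
energy inner product on the interfaces is
$\langle v,w\rangle_K=\sum_{j=1}^2(\mathcal E_jw_j)^\top K\mathcal E_jv_j$.
The next lemma is a form of the projection interpretation of Lions
\cite{Lions}.

\begin{lemma}[Spectrum of the Schwarz operator]\label{lem:schwarz}
The operator \eqref{eq:G} is self-adjoint for $\langle\cdot,\cdot\rangle_K$.
Its nonzero eigenvalues come in pairs $\pm\theta_j$, with
$1>\theta_1\ge\theta_2\ge\dots>0$.
\end{lemma}
\begin{proof}
The vectors $\mathcal E_1G_1v_2$ and $\mathcal E_2v_2$ agree on
$\mathcal S_1$, which contains the support of $K\mathcal E_1w_1$. The same
holds with the indices exchanged. Hence
\[
\langle Gv,w\rangle_K=(\mathcal E_1w_1)^\top K\mathcal E_2v_2
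+(\mathcal E_2w_2)^\top K\mathcal E_1v_1,
\]
which is symmetric in $v$ and $w$. Moreover,
$\langle(I\pm G)v,v\rangle_K=u^\top Ku$ with
$u=\mathcal E_1v_1\pm\mathcal E_2v_2$. If $v\neq0$, then $u\ne0$, because
$K\mathcal E_1v_1$ and $K\mathcal E_2v_2$ have disjoint supports. Thus
$\rho(G)<1$. Finally, $\diag(I,-I)$ conjugates $G$ to $-G$.
\end{proof}

\section{The two-level method and its optimal convergence factor}\label{sec:two}
Let $\X$ be a Hilbert space over $\K\in\{\R,\C\}$, with inner product linear in
the first argument. Throughout, $A$ is bounded and boundedly invertible, and
$G$ is compact, which is automatic in finite dimension. For $\K=\R$, spectra
and eigenvectors refer to the complexification.

Given coarse functions $v_1,\dots,v_m\in\X$ spanning $V_c$, set
$Pa=\sum_ia_iv_i$, $R=P^*$ and $A_c=RAP$. We call $V_c$ \emph{admissible} if
$A_c$ is invertible for a basis of $V_c$. Then $\Pi=PA_c^{-1}RA$ is a
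projection onto $V_c$. The space $\{0\}$ is admissible, with $\Pi=0$. Put
\[
\nu=n_1+n_2\ge1,\qquad S=G^\nu,\qquad E=(I-\Pi)S .
\]
A cyclic permutation of the factors in \eqref{eq:T} gives $\rho(T)=\rho(E)$.
We study
\begin{align*}
\rho_m&=\inf\{\rho(T):V_c\text{ admissible},\ \dim V_c\le m\},\\
d(r)&=\inf\{\dim V_c:V_c\text{ admissible},\ \rho(T)\le r\}.
\end{align*}
These are related by $\rho_m=\inf\{r>0:d(r)\le m\}$. We always take $r>0$,
except that $r=0$ is allowed if $\dim\X<\infty$.

Write $\X=U\oplus U'$, where the \emph{slow subspace} $U=U_r$ is the spectral
subspace of $S$ for the eigenvalues of modulus greater than $r$, and $U'$ is
the complementary spectral subspace. Then $k=\dim U$ is finite and
$\rho(S|_{U'})\le r$. We set
\[
g(r)=\max_{z\in\C,\ |z|>r}\dim\ker(S-z),\qquad q_W(s)=\det(I-sS|_W),
\]
where $W$ is any finite-dimensional $S$-invariant subspace.

\begin{lemma}[Reduction to the slow subspace]\label{lem:red}\mbox{}
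\begin{itemize}
\item[\rm(A)] It holds that $d(r)\ge g(r)$.
\item[\rm(B)] Let $v_1,\dots,v_m\in W$ and $F(s)=RA(I-sS|_W)^{-1}P$. If $F(0)$
is invertible, then $V_c$ is admissible, $EW\subset W$, and
\begin{equation}\label{eq:det}
\det(I-sE|_W)=q_W(s)\,\frac{\det F(s)}{\det F(0)} .
\end{equation}
\item[\rm(C)] If $W=U$ and $q_U\det F$ is a nonzero constant, then $E|_U$ is
nilpotent and $\rho(T)=\rho(S|_{U'})\le r$.
\end{itemize}
\end{lemma}
\begin{proof}
Case (A). If $\dim\ker(S-z)>\dim V_c$, this kernel contains an $x\ne0$ with
$RAx=0$. Then $Ex=zx$.

Case (B). We have $F(0)=A_c$ and $I-sE=(I-sS)+sPA_c^{-1}RAS$. Since
$\det(I+XY)=\det(I+YX)$, the left side of \eqref{eq:det} equals
\[
q_W(s)\det\bigl(I+sA_c^{-1}RAS(I-sS|_W)^{-1}P\bigr)
=q_W(s)\det\bigl(A_c^{-1}F(s)\bigr).
\]

Case (C). By \eqref{eq:det}, $\det(I-sE|_U)\equiv1$. The range of $E-S$ lies in
$U$, so $E$ is block triangular on $U\oplus U'$, with diagonal blocks $E|_U$
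and $S|_{U'}$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
We compute $d(r)$ for self-adjoint problems in Section~\ref{sub:sa}. The
construction is carried over to non-orthogonal eigenvectors in
Section~\ref{sub:no}, and then improved by perturbation in
Section~\ref{sub:pert}.

\subsection{Self-adjoint problems}\label{sub:sa}
In this subsection we assume:
\begin{itemize}
\item[(H1)] $A=A^*$ and $AG=G^*A$.
\end{itemize}
This covers commuting self-adjoint $A$ and $G$, as well as $G=I-M^{-1}A$ with
Hermitian matrices $A$ and $M$. No definiteness is required, so $G$ may have
non-real eigenvalues and Jordan blocks.

Put $[x,y]=\langle Ax,y\rangle$, so that $[Sx,y]=[x,Sy]$. For $x\in U$ and
$y\in U'$ we have $[x,y]=[(S|_U)^{-n}x,S^ny]\to0$ as $n\to\infty$. Hence
$[U,U']=0$, and $[\cdot,\cdot]$ is nondegenerate on $U$. For real $s$, let
$i_+(s)$ and $i_-(s)$ be the numbers of positive and negative squares of the
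Hermitian form
\[
h_s(x,y)=[(I-sS)x,y],\qquad x,y\in U.
\]
We define the oscillation of the inertia by
\begin{equation}\label{eq:omega}
\omega(r)=k-\min_{s\in\R}i_+(s)-\min_{s\in\R}i_-(s).
\end{equation}
The form $h_s$ degenerates only at the real roots of $q_U$. These lie in
$(-1/r,1/r)$, so both minima are attained in that interval.

We use the following consequence of the canonical form of a self-adjoint
operator in a nondegenerate indefinite inner product, over $\C$ or $\R$
\cite[Chapters 5 and 6]{GLR}. The space $U$ is a direct sum of mutually
$[\cdot,\cdot]$-orthogonal invariant subspaces $Z$, called \emph{blocks}. On
each of them, $S$ has either one Jordan block with a real eigenvalue, or two
Jordan blocks of equal size with conjugate non-real eigenvalues. Fix any such
decomposition. Every block is nondegenerate and has a cyclic vector $e$. At
most $g(r)$ of the polynomials $q_Z$ share a root. For $v\in U$, we consider
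the real rational function
\[
f_v(s)=[(I-sS|_U)^{-1}v,v],
\]
which vanishes at infinity.

\begin{lemma}[Rational functions realized by a block]\label{lem:block}
Let $Z$ be a block with cyclic vector $e$.
\begin{itemize}
\item[\rm(A)] We have $f_e=p_e/q_Z$, where $p_e$ is a real polynomial coprime
to $q_Z$.
\item[\rm(B)] Let $p$ be a real polynomial coprime to $q_Z$, with
$\deg p<\deg q_Z$. If $q_Z$ has a real root $t$, assume also that
$p(t)p_e(t)>0$. Then $f_v=p/q_Z$ for some $v\in Z$.
\item[\rm(C)] Let $q_Z$ have a real root $t$. For $s\ne t$ close to $t$, the
form $h_s|_Z$ has the positive and negative squares of $h_t|_Z$ and one more
square, whose sign is that of $f_e(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $C=(S|_Z)^{-1}$. Its minimal polynomial is $q_Z$, up to a constant factor,
and $(I-sS)^{-1}=C(C-s)^{-1}$ on $Z$. Thus, for every polynomial $\pi$,
\begin{equation}\label{eq:poly}
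[(I-sS)^{-1}\pi(C)e,e]-\pi(s)f_e(s)\quad\text{is a polynomial in }s.
\end{equation}

Case (A). By Cramer's rule, $q_Zf_e$ is a polynomial. Conversely, suppose that
$\pi f_e$ is a polynomial. The first term of \eqref{eq:poly} is then a
polynomial vanishing at infinity, so it is zero. Its Taylor coefficients give
$[\pi(C)e,S^je]=0$ for all $j\ge0$. Since $Z$ is nondegenerate and $e$ is
cyclic, $\pi(C)=0$, and $q_Z$ divides $\pi$. Hence $q_Z$ is the reduced
denominator of $f_e$.

Case (B). There is a real polynomial $\pi$ with $\pi^2p_e\equiv p$ modulo
$q_Z$. For a real root $t$, take a Taylor polynomial of $\sqrt{p/p_e}$ at $t$.
For non-real roots $t,\bar t$, take the Hermite interpolant of a branch of
$\sqrt{p/p_e}$ at $t$ and of the conjugate branch at $\bar t$. Set
$v=\pi(C)e$. Then $f_v=[(I-sS)^{-1}\pi^2(C)e,e]$. By \eqref{eq:poly},
$f_v-p/q_Z$ is a polynomial, and it vanishes at infinity.

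Case (C). Let $H(s)$ be the matrix of $h_s|_Z$ in a basis of $Z$. Then
$f_e(s)=a^*H(s)^{-1}a$ with $a=H(0)e$. The kernel of $H(t)$ is
one-dimensional, so exactly one eigenvalue of $H(s)$ tends to zero as $s\to t$.
The other eigenvalues keep their signs and contribute a bounded amount to
$f_e$. By (A), $f_e$ has a pole at $t$. It therefore has the sign of the small
eigenvalue.
\end{proof}

The next lemma decides which blocks can be treated by the same coarse function.

\begin{lemma}[Grouping of the blocks]\label{lem:group}
There are an $m\le\max\{\omega(r),g(r)\}$, a decomposition
$U=W_1\oplus\dots\oplus W_m$ into sums of blocks, and vectors $v_i\in W_i$ such
that $f_{v_i}=\pm1/q_{W_i}$.
\end{lemma}
\begin{proof}
Let $d=\max\{\omega(r),g(r)\}$ and $a_\pm(s)=i_\pm(s)-\min i_\pm\ge0$. Since
$a_+(0)+a_-(0)=\omega(r)\le d$, we can choose signs $\eps_1,\dots,\eps_d$ of
which at least $a_+(0)$ are positive and at least $a_-(0)$ are negative. Start
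with $d$ empty groups, and give group $i$ the \emph{current sign} $\eps_i$.

Let $s$ increase from $0$. Away from the roots of $q_U$, we maintain the
property that at least $a_\pm(s)$ groups have current sign $\pm$. Let $t$ be
the next root. For a block with root $t$, call the signs of $f_e$ just before
and just after $t$ its incoming and outgoing signs. Suppose that $\alpha_\pm$
of these blocks have incoming sign $\pm$, and that $\beta_\pm$ have outgoing
sign $\pm$. By Lemma~\ref{lem:block}(C),
\[
a_\pm(t-)=a_\pm(t)+\alpha_\pm\ge\alpha_\pm,\qquad
a_\pm(t+)=a_\pm(t-)-\alpha_\pm+\beta_\pm .
\]
By the first relation, we can put these blocks into distinct groups whose
current signs equal their incoming signs. Each of these groups then takes the
outgoing sign of its new block as current sign. By the second relation, the
property is preserved.

Next, reset the current signs to $\eps_i$ and repeat the procedure with $s$
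decreasing from $0$. Finally, for each pair of non-real roots, put the
corresponding blocks into distinct groups. This is possible because
$d\ge g(r)$. Discard the empty groups, and let $W_i$ be the sum of the blocks
in group $i$.

Within a group, the polynomials $q_Z$ are pairwise coprime. Hence there is a
real partial fraction expansion
\[
\frac{\eps_i}{q_{W_i}}=\sum_{Z\subset W_i}\frac{p_Z}{q_Z},\qquad
\deg p_Z<\deg q_Z,\quad p_Z\text{ coprime to }q_Z .
\]
We claim that, along both sweeps, $\eps_i/q_{W_i}(s)$ has the current sign of
group $i$. This is true at $s=0$. Suppose that it is true just before the root
$t$ of a block $Z\subset W_i$. The functions $\eps_i/q_{W_i}$ and $f_e$ have
poles of the same order at $t$, and they have the same sign before $t$. The
limit $p_Z(t)/p_e(t)$ of their quotient is therefore positive. So they have
the same sign after $t$, which proves the claim by induction.

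In particular, $p_Z(t)p_e(t)>0$ for every block with a real root.
Lemma~\ref{lem:block}(B) gives $v_Z\in Z$ with $f_{v_Z}=p_Z/q_Z$ for every
block. By orthogonality, $v_i=\sum_{Z\subset W_i}v_Z$ satisfies
$f_{v_i}=\eps_i/q_{W_i}$.
\end{proof}

\begin{theorem}[Optimal coarse spaces for self-adjoint problems]\label{thm:main}
Let {\rm(H1)} hold. The least dimension of an admissible coarse space with
$\rho(T)\le r$ is
\[
d(r)=\max\{\omega(r),g(r)\}.
\]
It is attained by a subspace of $U_r$ for which $E|_{U_r}$ is nilpotent.
Consequently,
\[
\rho_m=\inf\{r>0:\ \omega(r)\le m\text{ and }g(r)\le m\}.
\]
Some coarse space attains $\rho_m$ if $\rho_m>0$ or $\dim\X<\infty$.
\end{theorem}
\begin{proof}
For the vectors of Lemma~\ref{lem:group}, $F=\diag(\pm1/q_{W_i})$, because the
$W_i$ are invariant and mutually orthogonal. Lemma~\ref{lem:red}(C) gives the
nilpotency and $d(r)\le\max\{\omega(r),g(r)\}$.

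Conversely, let $V_c\subset\X$ be any admissible space of dimension $m$ with
$\rho(T)\le r$. By Lemma~\ref{lem:red}(A), it remains to show that
$m\ge\omega(r)$. Split $P=P_1+P_2$ according to $\X=U\oplus U'$. For real $s$
with $|s|<1/r$, define a Hermitian form on $U\times\K^m$ by
\[
B_s\bigl((x,a),(y,b)\bigr)=h_s(x,y)+[P_1a,y]+[x,P_1b]
-[(I-sS|_{U'})^{-1}P_2a,P_2b].
\]
Let $(x,a)$ belong to its kernel, and put $u=x-(I-sS|_{U'})^{-1}P_2a$. Varying
$y$ gives $(I-sS)x=-P_1a$, and hence $(I-sS)u=-Pa$. Varying $b$ gives
$[u,Pb]=0$, and hence $\Pi u=0$. Applying $I-\Pi$ to $(I-sS)u=-Pa$, we obtain
$u=sEu$. Since $|s|\rho(E)<1$, it follows that $u=0$. Thus $x=0$ and $a=0$.

The form $B_s$ is therefore nondegenerate. It is continuous in $s$, so its
inertia $(\kappa_+,\kappa_-)$ is constant on $(-1/r,1/r)$, with
$\kappa_++\kappa_-=k+m$. The form $h_s$ is the restriction of $B_s$ to a
subspace of codimension $m$, so $i_\pm(s)\ge\kappa_\pm-m$. Adding the two
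minima gives $\min i_++\min i_-\ge k-m$, that is, $m\ge\omega(r)$.

Finally, $\omega(r)$ and $g(r)$ depend on $r$ only through $U_r$, which does
not change when $r$ is slightly increased. Hence $d(\rho_m)\le m$ in the two
stated cases.
\end{proof}

The formula becomes a simple count for real semisimple eigenvalues. Given
nonzero reals $\mu_1,\dots,\mu_k$ and signs $\sigma_1,\dots,\sigma_k$, put
\begin{equation}\label{eq:hat}
\widehat\omega=k-\min_{s\in\R}\#\{j:\sigma_j(1-s\mu_j)>0\}
-\min_{s\in\R}\#\{j:\sigma_j(1-s\mu_j)<0\}.
\end{equation}
Suppose that $U$ has a $[\cdot,\cdot]$-orthogonal basis with
$S\psi_j=\mu_j\psi_j$ and $\sign[\psi_j,\psi_j]=\sigma_j$. Then
$\omega(r)=\widehat\omega$. Taking $s=1/\mu_j$ in both minima shows that
$\widehat\omega\ge g(r)$, so $d(r)=\widehat\omega$. If all $\sigma_j$ are
equal, then
\begin{equation}\label{eq:kpm}
\widehat\omega=\max\{k_+,k_-\},\qquad k_\pm=\#\{j:\pm\mu_j>0\}.
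\end{equation}

\begin{example}
Let $\mu_1>\dots>\mu_k>0$. As $s$ passes $1/\mu_j$, the two counts in
\eqref{eq:hat} change by $-\sigma_j$ and $\sigma_j$. Therefore
\[
\widehat\omega=\max_{0\le l\le k}\sum_{j\le l}\sigma_j
-\min_{0\le l\le k}\sum_{j\le l}\sigma_j .
\]
For alternating signs this equals $1$. A single coarse function then gives the
convergence factor of the $k$-dimensional spectral coarse space.
\end{example}

Let $\mu_1^+\ge\mu_2^+\ge\dots$ be the positive eigenvalues of $S$, and let
$\mu_1^-\ge\mu_2^-\ge\dots$ be the moduli of its negative eigenvalues. Both
lists are counted with multiplicity and padded with zeros.

\begin{corollary}[Positive definite problems]\label{cor:pd}
Let {\rm(H1)} hold with $A$ positive definite. Then
\[
\rho_m=\max\{\mu_{m+1}^+,\mu_{m+1}^-\}.
\]
Let $\psi_j^\pm$ be $A$-orthonormal eigenvectors of $G$ with
$S\psi_j^\pm=\pm\mu_j^\pm\psi_j^\pm$, where we set $\psi_j^\pm=0$ if
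$\mu_j^\pm=0$. The span of
\begin{equation}\label{eq:pair}
v_j=\sqrt{\mu_j^+}\,\psi_j^++\sqrt{\mu_j^-}\,\psi_j^-,\qquad j=1,\dots,m,
\end{equation}
gives $\|T^n\|_A=\rho_m^n$ for all $n\ge2$. It thus minimizes $\rho(T)$, and
also $\|T^n\|_A$ for every $n\ge2$, among coarse spaces of dimension at most
$m$.
\end{corollary}
\begin{proof}
The operator $G$ is self-adjoint for the inner product $[\cdot,\cdot]$, so the
formula follows from Theorem~\ref{thm:main} and \eqref{eq:kpm}. The spaces
$W_j=\spa\{\psi_j^+,\psi_j^-\}$, $j\le m$, and the $A$-orthogonal complement of
their sum are invariant under $G$ and $\Pi$. On the complement, $T=S$ is
self-adjoint with norm $\rho_m$. If $\dim W_j=1$, then $T|_{W_j}=0$. If
$\dim W_j=2$, then $T|_{W_j}$ is singular and has trace
$\mu_j^+-\mu_j^--[Sv_j,v_j]/[v_j,v_j]=0$, so its square vanishes. For any
competing coarse space, $\|T^n\|_A\ge\rho(T)^n\ge\rho_m^n$.
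\end{proof}

The spectral coarse space minimizes $\|T\|_A$ \cite{BCKFH,XZ}.
Corollary~\ref{cor:pd} shows that it can lose its optimality from the second
iteration on.

\subsection{Non-orthogonal eigenvectors}\label{sub:no}
We now replace (H1) by a hypothesis on the slow subspace only.
\begin{itemize}
\item[(H2)] The space $U_r$ has a basis $\psi_1,\dots,\psi_k$ with
$S\psi_j=\mu_j\psi_j$ and $\mu_j\in\R$. Moreover, either
\begin{itemize}
\item[(i)] $A\psi_j=\widetilde\lambda_j\psi_j$ with
$\widetilde\lambda_j\in\R$ for all $j$, and we set
$\sigma_j=\sign\widetilde\lambda_j$; or
\item[(ii)] $\langle Ax,x\rangle>0$ for all nonzero $x\in U_r$, and we set
$\sigma_j=1$.
\end{itemize}
\end{itemize}
Alternative (i) is the setting of the perturbation theorem of \cite{CV}, for
any $k$ and any signs. Alternative (ii) assumes no relation between $A$ and
$G$, and for $\K=\R$ it allows nonsymmetric $A$. We denote the number
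\eqref{eq:hat} by $\widehat\omega(r)$. It does not involve the angles between
the $\psi_j$. Part (A) of the next lemma is the scaling argument of \cite{MO}.

\begin{lemma}[Prescribed weights]\label{lem:scale}\mbox{}
\begin{itemize}
\item[\rm(A)] Let $u_1,\dots,u_n$ be linearly independent in an inner product
space, and let $w_1,\dots,w_n>0$. There is a $v=\sum_jc_ju_j$ with
$c_j\langle u_j,v\rangle=w_j$ for all $j$.
\item[\rm(B)] Let $w\in\R^n$ satisfy $\one^\top w>0$, where
$\one=(1,\dots,1)^\top$. The matrix
$\Gamma(w)=ww^\top/(\one^\top w)+(I-\one\one^\top/n)$ is positive definite, and
$\Gamma(w)\one=w$.
\end{itemize}
\end{lemma}
\begin{proof}
Case (A). The function $\|\sum_jc_ju_j\|^2-\sum_jw_j\log|c_j|^2$ tends to
$+\infty$ if $|c|\to\infty$ or some $c_j\to0$. So it has a minimizer $c$.
Replacing $c_j$ by $e^zc_j$, with $z\in\K$, changes its value by
$2\operatorname{Re}\bigl(z(c_j\langle u_j,v\rangle-w_j)\bigr)+O(|z|^2)$. The
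linear term must vanish.

Case (B). Both summands are positive semidefinite. The kernel of the second is
spanned by $\one$, and the first is positive on $\one$. The identity is
immediate.
\end{proof}

\begin{theorem}[Orthogonal eigenvectors are the worst case]\label{thm:nonorth}\mbox{}
\begin{itemize}
\item[\rm(A)] If {\rm(H2)} holds, then
\[
g(r)\le d(r)\le\widehat\omega(r).
\]
More precisely, there is an admissible $V_c\subset U_r$ of dimension at most
$\widehat\omega(r)$ for which $E|_{U_r}$ is nilpotent.
\item[\rm(B)] Let $\dim\X<\infty$, $A=I-G$ and $\nu=1$, with $G$
diagonalizable and its eigenvalues real. For every $r$, each of the two bounds
in {\rm(A)} is an equality for a suitable inner product on $\X$.
\end{itemize}
\end{theorem}
\begin{proof}
Case (A). The lower bound is Lemma~\ref{lem:red}(A). For the upper bound, we
first find a partition $J_1,\dots,J_m$ of $\{1,\dots,k\}$ with
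$m\le\widehat\omega(r)$, and real numbers $b_j$ with $\sigma_jb_j>0$, such that
\begin{equation}\label{eq:b}
\sum_{j\in J_i}\frac{b_j}{1-s\mu_j}=\pm\prod_{j\in J_i}\frac1{1-s\mu_j},
\qquad i=1,\dots,m.
\end{equation}
Under (i), apply Lemma~\ref{lem:group} on $\R^k$ with $\diag(\sigma_j)$ and
$\diag(\mu_j)$ in place of $A$ and $S$, and with the coordinate axes as blocks.
This gives \eqref{eq:b} with $\sigma_jb_j\ge0$. No $b_j$ vanishes, because the
reduced denominator on the right has degree $|J_i|$. Under (ii), use
$\max\{k_+,k_-\}$ sets, each containing at most one eigenvalue of either sign,
and take $b_j=|\mu_j|/\sum_{l\in J_i}|\mu_l|$ for $j\in J_i$.

Let $X_0=\{0\}$ and $X_i=X_{i-1}+\spa\{\psi_j:j\in J_i\}$. Under either
alternative, the form $\langle A\cdot,\cdot\rangle$ is nondegenerate on each
$X_i$. Hence, for $j\in J_i$, there is a vector $u_j\in\psi_j+X_{i-1}$
orthogonal to $AX_{i-1}$. These vectors are linearly independent. We claim that
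there is a $v_i=\sum_{j\in J_i}c_ju_j$ with
\begin{equation}\label{eq:c}
c_j\langle Au_j,v_i\rangle=b_j,\qquad j\in J_i .
\end{equation}

Under (i), we have $AX_{i-1}=X_{i-1}$ and
$Au_j-\widetilde\lambda_ju_j\in X_{i-1}$. Thus \eqref{eq:c} reads
$c_j\langle u_j,v_i\rangle=b_j/\widetilde\lambda_j>0$, and
Lemma~\ref{lem:scale}(A) applies. Under (ii) with $\K=\C$, the form
$\langle A\cdot,\cdot\rangle$ is an inner product on $U$, and the same lemma
applies. Under (ii) with $\K=\R$, the case $|J_i|=1$ is a normalization. If
$J_i=\{j,l\}$, take $(c_j,c_l)=(\tau,1-\tau)$ with $0\le\tau\le1$. The quotient
$c_j\langle Au_j,v_i\rangle/\langle Av_i,v_i\rangle$ moves continuously from
$0$ to $1$, so it takes the value $b_j$. Rescaling to
$\langle Av_i,v_i\rangle=1$ gives \eqref{eq:c}, because $b_j+b_l=1$.

The spaces $X_i$ are $S$-invariant, and
\[
(I-sS|_U)^{-1}v_i\in\sum_{j\in J_i}\frac{c_j}{1-s\mu_j}\,u_j+X_{i-1}
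\subset X_i .
\]
Since $v_l\perp AX_{l-1}$, the entry
$F_{li}=\langle A(I-sS|_U)^{-1}v_i,v_l\rangle$ vanishes for $l>i$. By
\eqref{eq:c}, $F_{ii}$ is the left side of \eqref{eq:b}. Hence
$\det F=\pm1/q_U$, and Lemma~\ref{lem:red}(C) applies.

Case (B). Alternative (i) holds for every inner product, and $g(r)$ and
$\widehat\omega(r)$ do not depend on it. If an eigenbasis of $G$ is declared
orthonormal, Theorem~\ref{thm:main} gives $d(r)=\widehat\omega(r)$.

For the other bound, split $\{1,\dots,k\}$ into $g(r)$ sets $J_i$, on each of
which the $\mu_j$ are distinct. Let $W_i=\spa\{\psi_j:j\in J_i\}$, and define
real numbers $w_j$ by
\begin{equation}\label{eq:w}
\frac{q_{W_i}(1)}{q_{W_i}(s)}=\sum_{j\in J_i}\frac{(1-\mu_j)w_j}{1-s\mu_j}.
\end{equation}
Setting $s=1$ gives $\sum_{j\in J_i}w_j=1$. Choose an inner product for which
the $W_i$ are mutually orthogonal and $(\psi_j)_{j\in J_i}$ has Gram matrix
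$\Gamma((w_j)_{j\in J_i})$. For $v_i=\sum_{j\in J_i}\psi_j$ and $j\in J_i$, we
get $\langle\psi_j,v_i\rangle=w_j$. So $F$ is diagonal with entries
\eqref{eq:w}, and Lemma~\ref{lem:red}(C) gives $d(r)\le g(r)$.
\end{proof}

For $k=2$, $\sigma_1=\sigma_2$ and $\mu_1\mu_2<0$, we recover the factor
$|\lambda_3|$ of \cite{CV}. In general, if the $\sigma_j$ are equal, $m$ coarse
functions remove $m$ positive and $m$ negative eigenvalues.

\begin{remark}\label{rem:complex}
Non-real or defective eigenvalues cost at most one coarse function each,
counted with algebraic multiplicity. Let
$U=X_0\oplus\spa\{\psi_j\}$, where $X_0$ is $S$-invariant and the $\psi_j$ are
independent eigenvectors with real eigenvalues. Assume (ii), or (i) together
with $AX_0\subset X_0$. Start the chain $X_i$ in the proof from this $X_0$, and
add a basis of $X_0$ to the coarse functions. Then $F$ is block triangular, and
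the determinant of its new diagonal block is a nonzero multiple of
$1/q_{X_0}$. Hence $d(r)\le\dim X_0+\widehat\omega$, where $\widehat\omega$ is
computed from the $\psi_j$ alone.
\end{remark}

\subsection{Perturbation of the coarse space}\label{sub:pert}
The coarse spaces constructed so far leave the spectrum of $S|_{U'}$ unchanged.
We now show that its outermost eigenvalues can often be moved as well. Neither
(H1) nor (H2) is assumed.

\begin{theorem}[Strict improvement in any dimension]\label{thm:pert}
Let $r>0$, and let $V_c\ne\{0\}$ be an admissible subspace of $U_r$ with
$\rho(E|_{U_r})<r$. Suppose that $S$ has eigenvalues of modulus $r$, all
algebraically simple, and denote these eigenpairs by $(\mu_j,\psi_j)$,
$j\in J$. Let $\Y$ be the spectral subspace for the rest of the spectrum. If no
$A\psi_j$, $j\in J$, is orthogonal to $\Y$, then $\rho(T)=r$, while some
arbitrarily small perturbations of $P$ give $\rho(T)<r$.
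\end{theorem}
\begin{proof}
The block triangular form of $E$ and the compactness of $S$ give
$\rho(E|_\Y)<r=\rho(E)$. A finite union of proper subspaces does not cover
$\Y$. So there is a $y\in\Y$ with $\langle A\psi_j,y\rangle\ne0$ for all
$j\in J$. Replace $v_1$ by $v_1+\delta y$, with $\delta\ne0$ real and small.
The new space is admissible, and
\begin{equation}\label{eq:obs}
RA\psi_j\neq0,\qquad j\in J.
\end{equation}
It still lies in $\Y$. Hence $\Y$ is $E$-invariant, and $E$ and $S$ induce the
same operator on $\X/\Y$. By upper semicontinuity of the spectrum, we still
have $\rho(E|_\Y)<r$. So the $\mu_j$ are simple eigenvalues of $E$, and its
only eigenvalues of modulus at least $r$.

Let $\phi_j$ be the linear functional that vanishes on $\Y$ and satisfies
$\phi_j(\psi_l)=\delta_{jl}$ for $l\in J$. Then $\phi_jP=0$ and
$\phi_jE=\phi_jS=\mu_j\phi_j$. Let $Ex_j=\mu_jx_j$ with $\phi_j(x_j)=1$, and put
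$a_j=A_c^{-1}RASx_j$. If $a_j=0$, then $Sx_j=Ex_j=\mu_jx_j$. This gives
$x_j=\psi_j$ and $RA\psi_j=0$, contradicting \eqref{eq:obs}. We may therefore
define
\[
P_\eps=P+\eps\sum_{j\in J}\mu_j\,\psi_j\,\frac{a_j^*}{|a_j|^2},\qquad\eps\in\R .
\]
If $\K=\R$, choose conjugate eigenvectors for conjugate eigenvalues and real
ones for real eigenvalues. Then $P_\eps$ is real.

The associated operator $E_\eps$ is analytic in $\eps$ near $0$. Since
$\phi_jP_\eps=\eps\mu_ja_j^*/|a_j|^2$, we have
$\phi_j(E_\eps x_j)=\mu_j-\eps\mu_j+O(\eps^2)$. By the first-order formula for
a simple eigenvalue \cite[Chapters II and VII]{Kato}, the perturbed eigenvalue
is $\phi_j(E_\eps x_j)+O(\eps^2)=(1-\eps)\mu_j+O(\eps^2)$. The rest of the
spectrum stays in $\{|z|<r\}$. Thus $\rho(E_\eps)<r$ for small $\eps>0$.
\end{proof}

The theorem applies to admissible spectral coarse spaces $V_c=U_r$ and to the
spaces of Theorem~\ref{thm:nonorth}. Suppose that $A$ and $G$ share their
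eigenvectors and that $|\lambda_m|>|\lambda_{m+1}|>|\lambda_{m+2}|$. Then the
spectral coarse space is not even locally optimal, unless $\psi_{m+1}$ is
orthogonal to \emph{all} other eigenvectors. For one real coarse function in
the substructured setting, we obtain a criterion for global optimality.

\begin{corollary}[Optimality of the dominant eigenvector]\label{cor:one}
Let $\K=\R$, $3\le\dim\X<\infty$, $A=I-G$ and $\nu=1$. Suppose that
$1>|\lambda_1|>|\lambda_2|>|\lambda_3|\ge\dots$, counting algebraic
multiplicities. Then $\spa\{\psi_1\}$ attains $\rho_1$ if and only if
$\lambda_1\lambda_2>0$ and $G^*\psi_2=\lambda_2\psi_2$.
\end{corollary}
\begin{proof}
The eigenvalues $\lambda_1,\lambda_2$ are real, and $\spa\{\psi_1\}$ gives
$\rho(T)=|\lambda_2|$. If $\lambda_1\lambda_2<0$, Theorem~\ref{thm:nonorth}
gives $\rho_1\le|\lambda_3|$. If $G^*\psi_2\ne\lambda_2\psi_2$, then $\psi_2$
is not orthogonal to $\Y=\operatorname{range}(G-\lambda_2)$, and
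Theorem~\ref{thm:pert} gives $\rho_1<|\lambda_2|$.

Now let both conditions hold, with $\|\psi_2\|=1$. Suppose that $v=c\psi_2+y$,
$y\in\Y$, gives $\rho(T)<|\lambda_2|$. By \eqref{eq:det} with $W=\X$, the real
function $\varphi(s)=(1-s\lambda_1)(1-s\lambda_2)F(s)$ has no zeros or poles for
$|s|\le1/|\lambda_2|$. We have $\varphi(1)>0$, because $F(1)=\|v\|^2$. However,
$\psi_2\perp\Y$ gives
$\varphi(1/\lambda_2)=(1-\lambda_1/\lambda_2)(1-\lambda_2)c^2\le0$, a
contradiction.
\end{proof}

\section{Complexity of the construction of the coarse space}\label{sec:hard}
The position of $d(r)$ between the bounds of Theorem~\ref{thm:nonorth} depends
on the angles between the eigenvectors. We show that this dependence can encode
Boolean satisfiability.

\begin{theorem}[Hardness for one coarse function]\label{thm:hard}
Let $\K=\R$, $A=I-G$ and $\nu=1$. Suppose that $G$ is specified by distinct
rational eigenvalues $\lambda_1,\dots,\lambda_N\in(0,1)$ and by the rational
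Gram matrix $\Gamma$ of an eigenbasis. It is NP-hard to decide whether
$\rho_1=0$.
\end{theorem}
\begin{proof}
\emph{Step 1: a quadratic system.} Write $\lambda_j=1/(1+\tau_j)$ with
$\tau_j>0$, in any order. For $v=\sum_jc_j\psi_j$ and $q=q_\X$,
\[
F(s)=\sum_j\frac{(1-\lambda_j)\,c_j(\Gamma c)_j}{1-s\lambda_j},\qquad
\frac{q(1)}{q(s)}=\sum_j\frac{(1-\lambda_j)\,w_j}{1-s\lambda_j},\qquad
w_j=\prod_{i\ne j}\frac{\tau_i}{\tau_i-\tau_j}.
\]
In particular, $\sum_jw_j=1$. We claim that $\rho_1=0$ if and only if the
system
\begin{equation}\label{eq:sys}
c_j(\Gamma c)_j=w_j,\qquad j=1,\dots,N,
\end{equation}
has a real solution. A solution makes $T$ nilpotent, by
Lemma~\ref{lem:red}(C). Conversely, take unit vectors $v$ along which
$\rho(T)\to0$. Since $F(1)=1$, formula \eqref{eq:det} gives
\[
F(s)=\frac{q(1)\det(I-sE)}{q(s)\det(I-E)}\longrightarrow\frac{q(1)}{q(s)} .
\]
Any limit point of these vectors solves \eqref{eq:sys}.

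\emph{Step 2: the instance.} We reduce from the NP-complete problem 3-SAT
\cite{GJ}. Consider a formula with $p$ variables and $\ell$ clauses of three
literals, and put $n=p+1+\ell$. For $x=(x_0,\dots,x_p)$, define
$(Lx)_j=3x_0\pm x_a\pm x_b\pm x_c$, where the indices and signs are those of
the literals of clause $j$. Let $z\in\{\pm1\}^{p+1}$ with $z_0=1$ encode a
truth assignment. Then $(Lz)_j\ge2$ if clause $j$ is true, and $(Lz)_j=0$
otherwise. With $\eps=1/(100n)$,
\begin{equation}\label{eq:small}
\|L\|_\infty\le6,\qquad
\eps^2\|L\|_2^2\le\eps^2\|L^\top\|_\infty\|L\|_\infty\le18n\eps^2\le0.01 .
\end{equation}

Set $\beta_j=1$ for $1\le j\le p+1$ and $\beta_j=-\eps^2/4$ for $p+1<j\le n$.
Let $N=2n+1$ and, for $1\le j\le n$,
\[
\xi=\frac{\eps^2}{1000\,n\,4^{n+1}},\qquad
\delta_j=-\frac{\xi}{\beta_j}\binom nj^2,\qquad
\tau_j=j,\quad\tau_{n+j}=j+\delta_j,\quad\tau_N=\xi^2 .
\]
The numbers $|\delta_j|$ and $\xi^2$ lie in $(0,1/(1000n)]$, so the $\tau_i$
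are positive and distinct. Using
$\prod_{i\le n,\,i\neq j}i/(i-j)=\pm\binom nj$, we find for $j\le n$ that
\[
w_j=\xi\beta_j\kappa_j,\qquad
\kappa_j=\frac{1+\delta_j/j}{1-\xi^2/j}
\prod_{i\le n,\ i\ne j}\frac{1+\delta_i/i}{1+\delta_i/(i-j)} .
\]
The number $\kappa_j$ is a product of $2n$ factors $(1+u)^{\pm1}$ with
$|u|\le1/(1000n)$. Hence $|\kappa_j-1|\le0.01$. In particular,
$\sum_{j\le n}w_j<1$, so $w'=(w_{n+1},\dots,w_N)$ has positive sum. Define
\[
\Gamma=\begin{bmatrix}I&\eps L^\top&0\\\eps L&I&0\\0&0&\Gamma(w')\end{bmatrix}.
\]
This matrix is positive definite by \eqref{eq:small} and
Lemma~\ref{lem:scale}(B). All data are rational and computable in polynomial
time.

The last $n+1$ equations of \eqref{eq:sys} decouple and are solved by $c_j=1$.
With $(c_1,\dots,c_n)=\sqrt\xi\,(x,\eps y)$, the first $n$ equations become
\begin{equation}\label{eq:xy}
x_i^2+\eps^2x_i(L^\top y)_i=\kappa_{i+1},\qquad
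y_j^2+(Lx)_j\,y_j+\tfrac14\kappa_{p+1+j}=0,
\end{equation}
for $0\le i\le p$ and $1\le j\le\ell$. A real solution of the second set of
equations satisfies $|y_j|\le|(Lx)_j|$. By \eqref{eq:small}, it therefore
satisfies
\begin{equation}\label{eq:bound}
|\eps^2x_i(L^\top y)_i|\le0.01\|x\|_\infty^2 .
\end{equation}

\emph{Step 3: equivalence.} Let $(x,y)$ solve \eqref{eq:xy}. After a change of
sign, $x_0\ge0$. By \eqref{eq:bound}, $\|x\|_\infty^2\le1.01/0.99$, and then
$|x_i^2-1|\le0.03$. Thus $z=\sign x$ satisfies $z_0=1$ and
$\|x-z\|_\infty\le0.03$. The discriminants in \eqref{eq:xy} give
$|(Lx)_j|\ge0.99$, so $|(Lz)_j|\ge0.99-0.18>0$. Hence $z$ satisfies every
clause.

Conversely, let $z$ be a satisfying assignment. On the cube
$\|x-z\|_\infty\le0.1$ we have $(Lx)_j\ge1.4$. So the larger root $y_j(x)$ of
the second equation in \eqref{eq:xy} is real and continuous there. By
\eqref{eq:bound}, the continuous map with components
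\[
z_i\sqrt{\kappa_{i+1}-\eps^2x_i(L^\top y(x))_i}
\]
sends the cube into itself. By Brouwer's theorem it has a fixed point, which
yields a solution of \eqref{eq:xy}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can therefore
approximate $\rho_1$ within any multiplicative factor on this class. The
reduction uses exponentially close eigenvalues, and it does not exclude
approximation within a fixed additive error.

\section{Model problems}\label{sec:model}
\subsection{Decomposition into two subdomains}
We return to Section~\ref{sec:schwarz}, and pad the list $\theta_j$ with zeros.
The spectral coarse space of dimension $m$ gives
$\rho(T)=\theta_{\lfloor m/2\rfloor+1}^{\nu}$.

\begin{corollary}[Half of the coarse functions suffice]\label{cor:schwarz}
Let $G$ be given by \eqref{eq:G}, let $A=I-G$, and let $\nu$ be odd. For every
inner product used to define $R$, it holds that $\rho_m\le\theta_{m+1}^\nu$.
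Equality holds if $G$ is self-adjoint for this inner product, in particular
for $\langle\cdot,\cdot\rangle_K$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:schwarz}, (H2)(i) holds with all $\sigma_j=1$. For
$r=\theta_{m+1}^\nu$ we have $k_\pm\le m$. The bound follows from
Theorem~\ref{thm:nonorth} and \eqref{eq:kpm}, and the equality from
Corollary~\ref{cor:pd}.
\end{proof}

At the continuous level, consider the Laplacian on the subdomains
$(-1,\delta)\times(0,1)$ and $(-\delta,1)\times(0,1)$, with $0<\delta<1$. Here
$G_1=G_2$ has the eigenfunctions $\sin(j\pi y)$ and the eigenvalues
$\theta_j=\sinh(j\pi(1-\delta))/\sinh(j\pi(1+\delta))$
\cite[Section 4.3]{CV}. Thus $G$ is compact and self-adjoint on $L^2(0,1)^2$.
For odd $\nu$, Corollary~\ref{cor:pd} gives $\rho_m=\theta_{m+1}^\nu$. Up to
scaling, the optimal functions \eqref{eq:pair} are
\[
v_j(y)=\sin(j\pi y)
\begin{bmatrix}\sqrt{1+\theta_j}+\sqrt{1-\theta_j}\\[2pt]
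\sqrt{1+\theta_j}-\sqrt{1-\theta_j}\end{bmatrix},\qquad j=1,\dots,m .
\]
Since $\theta_j\sim e^{-2\pi\delta j}$, for large $m$ they double the rate
$-\log\rho(T)$ of the spectral coarse space of the same dimension.

\subsection{Jacobi smoothing for the Poisson equation}
Consider the five-point Laplacian with $10\times10$ interior points and one
undamped Jacobi step. The eigenvalues of $G$ are
$\frac12(\cos\frac{i\pi}{11}+\cos\frac{j\pi}{11})$, $1\le i,j\le10$.
Corollary~\ref{cor:pd} gives the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{l|cccc}
$m$&1&5&10&15\\\hline
spectral coarse space&0.959&0.900&0.807&0.748\\
optimal factor $\rho_m$&0.900&0.807&0.655&0.535
\end{tabular}
\end{center}
The first two decimals of the first row reproduce the spectral values in
\cite[Table 1]{CV2}. Those of the second row reproduce the values $0.90$,
$0.80$, $0.65$, $0.53$ found there by stochastic optimization.

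\section{Conclusions}\label{sec:concl}
Under the self-adjointness hypothesis (H1), we determined the best asymptotic
convergence factor of a Galerkin two-level method with a compact smoother, for
every coarse dimension. Under (H2), the same count bounds the required
dimension for arbitrary angles between the eigenvectors. Computing the exact
optimum for real nonsymmetric problems is NP-hard.

The constructions need the slow eigenvectors, so they reduce the size of the
coarse problem but not the cost of computing those vectors. We have bounded
the transient phase only in the self-adjoint positive definite case. For
nonsymmetric problems with non-real slow eigenvalues, we do not claim that the
bound of Remark~\ref{rem:complex} is sharp.

\end{document}
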